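\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathscr C}
\newcommand{\FF}{\mathscr F}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}

\title{\bf A Short Proof of Transportation Cost Inequalities
for Neutral Functional SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one coupling and one Lyapunov function, we reprove the
transportation cost inequality of Bao, Wang and Yuan for the uniform
distance on the free path space over a bounded time interval. It
concerns well-posed neutral functional SDEs on $\R^d$ with a
contractive neutral term, a one-sided Lipschitz drift and a bounded
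Lipschitz diffusion coefficient. Two misprints in the hypotheses are
corrected. The proof needs no maximal inequality for martingales and no
reduction to fixed initial data, and it gives smaller constants. The
same coupling yields their inequality for the weighted $L^2$ distance,
under their $L^2$ form of the hypotheses.
\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a space $E$ with a measurable
distance $\rho$, the quadratic transportation cost is
\[
W_{2,\rho}(\mu,\nu)=\inf_{\pi}
\Big(\int_{E\times E}\rho^2\,\dd\pi\Big)^{1/2},
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Talagrand
\cite{T96} proved that $W_{2,\rho}(\mu,f\mu)^2\le 2\mu(f\log f)$ for all
probability densities $f$ when $\mu$ is standard Gaussian and $\rho$ is
Euclidean. Versions on path space can be found in \cite{FU} for the
Wiener measure, in \cite{DGW,P12,WZ04} for diffusions, in \cite{U10} for
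path-dependent drifts, and in \cite{FWW,W13} for diffusions on
manifolds.

Bao, Wang and Yuan \cite{BWY} treated neutral equations with random
initial data. Fix $\tau>0$, give $\CC=C([-\tau,0];\R^d)$ the uniform
norm $\|\cdot\|_\infty$, and write $X_t(\theta)=X(t+\theta)$,
$\theta\in[-\tau,0]$, for the segments of a path $X$. The equation is
\begin{equation}\label{sde}
\dd\{X(t)-G(X_t)\}=b(X_t)\,\dd t+\sigma(X_t)\,\dd W(t).
\end{equation}
Here $W$ is a Brownian motion in $\R^m$, and $G,b:\CC\to\R^d$ and
$\sigma:\CC\to\R^d\otimes\R^m$ are Lipschitz on bounded sets. We keep
the standing assumption of \cite{BWY}: every initial segment independent
of $W$ gives rise to a unique global solution.

The proof of the main result \cite[Theorem 2.1]{BWY} splits the cost in
two by the triangle inequality. The first part is reduced, following
\cite{W13}, to a fixed initial segment and a density bounded above and
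below, and is estimated with a Girsanov coupling. The second part needs
another coupling. Both estimates use the Burkholder--Davis--Gundy
inequality, an absorption argument and Gronwall's lemma, and both treat
a dissipative case separately. Wang and Zhang \cite{WZ19} extended the
splitting to general Markov processes by Kantorovich duality, taking the
two estimates as hypotheses. For non-neutral equations with a fixed
initial point and a globally Lipschitz drift, the estimate is quicker
\cite{BL,U10}, but for monotone drifts \cite{U10} also relies on Davis'
inequality. The path-dependent stochastic Gronwall lemma of \cite{MS},
applied to the squared distance, controls only moments of the distance
of order less than two.

The purpose of this note is to replace these steps by a single
computation. We couple the initial data and the noises at the same time.
Let $Z$ be the squared distance between the two values of $X(t)-G(X_t)$,
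and let $S$ be its running maximum. We apply It\^o's formula to
\[
U=S+Z^2/S .
\]
This quantity lies between $S$ and $2S$, and its differential contains
no $\dd S$ term. The supremum is therefore estimated simply by taking
expectations.

Both ingredients have a history. The coupling is that of Feyel and
\"Ust\"unel \cite{FU} and Djellout, Guillin and Wu \cite{DGW}, based on
F\"ollmer's drift \cite{F85} (see also \cite{L13}). We run it
conditionally on the initial data; coupled initial data on a free path
space already appear in \cite[Section 4]{FWW}. The function
$U=(S-Z)^2/S+2Z$ is a form of the smooth gauge functional introduced by
Zhou \cite{Z20} for path-dependent Hamilton--Jacobi equations; see also
\cite[Section 4.1.1]{GP}. Similar functions give pathwise proofs of the
Burkholder--Davis--Gundy inequalities \cite{BS}. Our contribution is to
use $U$ as a Lyapunov function for the coupling.

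Section 2 contains the complete proof for the uniform distance. Section
3 derives \cite[Theorem 3.1]{BWY}, on the weighted $L^2$ distance, from
the same coupling. The extension to SPDEs in \cite{BWY} is not considered
here. All references to \cite{BWY} are to the arXiv version of May 2012.

\section{The uniform distance}

Let $T>0$ and let $\mu$ be a probability measure on $\CC$. Denote by
$\Pi^T_\xi$ the law of $X_{[0,T]}=(X_t)_{t\in[0,T]}$ when $X_0=\xi$, so
that $\Pi^T_\mu=\int\Pi^T_\xi\,\mu(\dd\xi)$ is its law when $X_0$ has
law $\mu$. If $F$ is a probability density with respect to $\Pi^T_\mu$,
the initial distribution of $F\Pi^T_\mu$ is $\mu^T_F=f\mu$, where
$f(\xi)=\Pi^T_\xi(F)$. By Jensen's inequality,
\begin{equation}\label{jensen}
0\le\mu(f\log f)\le H:=\Pi^T_\mu(F\log F).
\end{equation}
The distances on $\CC$ and on $C([0,T];\CC)$ are
\[
\rho(\xi,\eta)=\|\xi-\eta\|_\infty,\qquad
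\rho^T_\infty(\bar\xi,\bar\eta)
=\sup_{t\in[0,T]}\|\bar\xi_t-\bar\eta_t\|_\infty .
\]
We assume that there are constants $\kappa\in[0,1)$, $\lambda_1\in\R$,
$\lambda_2\ge0$ and $\lambda_3>0$ such that, for all $\xi,\eta\in\CC$:
\begin{enumerate}
\item[\bf(A1)] $|G(\xi)-G(\eta)|\le\kappa\|\xi-\eta\|_\infty$.
\item[\bf(A2)]
$\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2\le\lambda_2\|\xi-\eta\|_\infty^2$
and $\Gamma(\xi,\eta)\le-\lambda_1\|\xi-\eta\|_\infty^2$, where
\[
\Gamma(\xi,\eta)=2\langle\xi(0)-\eta(0)-G(\xi)+G(\eta),
b(\xi)-b(\eta)\rangle+\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2 .
\]
\item[\bf(A3)] $\|\sigma(\xi)\|^2\le\lambda_3$, in the operator norm.
\end{enumerate}
These are the conditions as they are used in the proofs of \cite{BWY}.
They are printed there with $\lambda_1$ for $-\lambda_1$ and
$\|\sigma\|$ for $\|\sigma\|^2$. The printed form describes the same
class of equations, but it makes the stated constants false; see Remark
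2.1.

With $\lambda_1^\pm=\max\{\pm\lambda_1,0\}$, put
\[
c=\frac{2\lambda_1^-+4\lambda_2}{(1-\kappa)^2},\qquad
\alpha_0(T)=\frac{8\lambda_3T\e^{cT}}{(1-\kappa)^2},\qquad
\beta_0(T)=\frac{2(1+\kappa)^2\e^{cT}}{(1-\kappa)^2}.
\]
The constants of \cite{BWY} are
\begin{align*}
\alpha(T)&=\frac{2\lambda_3(1+\kappa)^2}{(1-\kappa)^2}
\min\bigg\{
\frac{\big(4\sqrt{\lambda_2}+\sqrt{16\lambda_2+\lambda_1^+}\big)^2}
{(\lambda_1^+)^2},\
\frac{4T\e^{1+cT}}{2T\lambda_1^++(1-\kappa)^2}\bigg\},\\
\beta(T)&=1+\frac{(1+\kappa)^2}{(1-\kappa)^2}
\min\bigg\{
\frac{\big(2\sqrt{\lambda_2}+\sqrt{4\lambda_2+\lambda_1^+}\big)^2}
{\lambda_1^+},\
2\exp\Big[\frac{2\lambda_1^-+16\lambda_2}{(1-\kappa)^2}T\Big]\bigg\},
\end{align*}
where the first entry of each minimum is $+\infty$ if $\lambda_1^+=0$.

\begin{thm}\label{main}
Assume {\bf(A1)}--{\bf(A3)}. For every $T>0$, every probability measure
$\mu$ on $\CC$ and every probability density $F$ with respect to
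$\Pi^T_\mu$,
\begin{equation}\label{tci}
W_{2,\rho^T_\infty}(F\Pi^T_\mu,\Pi^T_\mu)
\le\sqrt{\beta_0(T)}\,W_{2,\rho}(\mu,\mu^T_F)
+\sqrt{\alpha_0(T)\,\Pi^T_\mu(F\log F)} .
\end{equation}
If in addition $W_{2,\rho}(\mu,g\mu)^2\le c_\mu\,\mu(g\log g)$ for all
probability densities $g$ with respect to $\mu$, then
\begin{equation}\label{t2}
W_{2,\rho^T_\infty}(F\Pi^T_\mu,\Pi^T_\mu)^2
\le\Big(\sqrt{\alpha_0(T)}+\sqrt{c_\mu\beta_0(T)}\Big)^2\,
\Pi^T_\mu(F\log F).
\end{equation}
Moreover $\alpha_0(T)\le\alpha(T)$ and $\beta_0(T)\le\beta(T)$, so both
inequalities hold with the constants of {\rm\cite{BWY}}.
\end{thm}

\begin{proof}
We may assume $H<\infty$. For a coupling $\pi$ of $\mu^T_F$ and $\mu$,
apply Lemma \ref{est} below to the pair $(X,Y)$ of Lemma \ref{coup}.
Taking the infimum over $\pi$ gives \eqref{tci}. Then \eqref{t2} follows
from \eqref{jensen}.

To compare the constants, we observe that {\bf(A1)} and {\bf(A2)} force
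$\lambda_1\le0$. Fix $v\in\R^d\setminus\{0\}$ and put
$\xi^x(\theta)=x+\theta v$. The contraction $x\mapsto G(\xi^x)-G(0)$ of
$\R^d$ has a fixed point $x$. For this $x$ the inner product in
$\Gamma(\xi^x,0)$ vanishes, so
$0\le\Gamma(\xi^x,0)\le-\lambda_1\|\xi^x\|_\infty^2$. Since $\tau>0$, we
have $\xi^x\ne0$. Hence $\lambda_1^+=0$, and
\[
\alpha(T)=\e\,\frac{(1+\kappa)^2}{(1-\kappa)^2}\,\alpha_0(T),\qquad
\beta(T)=1+\e^{12\lambda_2T/(1-\kappa)^2}\beta_0(T).\qedhere
\]
\end{proof}

Apart from It\^o's formula, the lemmas use two textbook theorems. Let
$(\FF_t)$ be the augmented filtration generated by $W$ and a random
variable independent of $W$. Let $R\ge0$ be $\FF_\infty$-measurable with
$\E(R|\FF_0)=1$. The \emph{martingale representation theorem}
\cite[Section III.4]{JS} gives a predictable process $u$ such that
\[
R(t):=\E(R|\FF_t)=1+\int_0^t\langle u(s),\dd W(s)\rangle .
\]
\emph{Girsanov's theorem} \cite[Section VIII.1]{RY} states that, under
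$\Q=R\,\PP$, the process $R(t)$ almost surely never vanishes and
\begin{equation}\label{gir}
\tilde W(t)=W(t)-\int_0^th(s)\,\dd s,\qquad
h(t):=1_{\{R(t)>0\}}\frac{u(t)}{R(t)},
\end{equation}
is an $(\FF_t)$-Brownian motion.

In the first lemma $T=\infty$ is allowed, with $[0,T]$ read as
$[0,\infty)$.

\begin{lem}\label{coup}
Suppose $H<\infty$, and let $\pi$ be a coupling of $\mu^T_F$ and $\mu$.
On some filtered space there are a probability $\Q$, a Brownian motion
$\tilde W$, a predictable process $h$ with
$\E_\Q\int_0^T|h(t)|^2\dd t\le2H$, and solutions of
\begin{equation}\label{pair}
\begin{split}
\dd\{X(t)-G(X_t)\}&=\{b(X_t)+\sigma(X_t)h(t)\}\dd t
+\sigma(X_t)\,\dd\tilde W(t),\\
\dd\{Y(t)-G(Y_t)\}&=b(Y_t)\,\dd t+\sigma(Y_t)\,\dd\tilde W(t),
\end{split}
\end{equation}
such that $(X_0,Y_0)$, $X_{[0,T]}$ and $Y_{[0,T]}$ have laws $\pi$,
$F\Pi^T_\mu$ and $\Pi^T_\mu$ respectively.
\end{lem}

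\begin{proof}
Under $\PP$, let $(X_0,Y_0)$ have law $\pi$ and be independent of $W$.
Let $(\FF_t)$ be the augmented filtration generated by this pair and
$W$, and let $X$ solve \eqref{sde} from $X_0$. As $X_0$ has law $f\mu$,
we can define
\[
R=F(X_{[0,T]})/f(X_0),\qquad \Q=R\,\PP .
\]
Then $\E(R|\FF_0)=1$, so $(X_0,Y_0)$ keeps the law $\pi$ under $\Q$. The
law of $X_{[0,T]}$ is $f(\bar\xi_0)\Pi^T_\mu(\dd\bar\xi)$ under $\PP$.
Since $F=0$ holds $\Pi^T_\mu$-a.e.\ on $\{f(\bar\xi_0)=0\}$, its law
under $\Q$ is $F\Pi^T_\mu$. In particular
$\E(R\log R)=H-\mu(f\log f)\le H$.

Take $h$ and $\tilde W$ from \eqref{gir}. The first line of \eqref{pair}
is \eqref{sde} rewritten. Define $Y$ by the second line, under $\Q$.
Since $Y_0$ is $\FF_0$-measurable, it is independent of $\tilde W$, and
so $Y_{[0,T]}$ has law $\Pi^T_\mu$. Finally, under $\Q$,
\[
\log R(t)=\int_0^t\langle h,\dd\tilde W\rangle
+\frac12\int_0^t|h|^2\dd s .
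\]
Stop at $\zeta=n\wedge T\wedge\inf\{t:\int_0^t|h|^2\dd s\ge n\}$ and use
Jensen's inequality to get
\[
\frac12\,\E_\Q\int_0^\zeta|h|^2\dd s=\E_\Q\log R(\zeta)
=\E\{R(\zeta)\log R(\zeta)\}\le\E(R\log R)\le H .
\]
Now let $n\to\infty$.
\end{proof}

\begin{lem}\label{est}
Assume {\bf(A1)}--{\bf(A3)} and $T<\infty$. If $X,Y$ solve \eqref{pair}
and $\E_\Q\int_0^T|h|^2\dd t\le2H$, then
\[
\sqrt{\E_\Q\,\rho^T_\infty(X_{[0,T]},Y_{[0,T]})^2}
\le\sqrt{\beta_0(T)\,\E_\Q\|X_0-Y_0\|_\infty^2}+\sqrt{\alpha_0(T)H}.
\]
\end{lem}

\begin{proof}
Let $M(t)=X(t)-Y(t)-G(X_t)+G(Y_t)$ and $Z=|M|^2$. For $\varepsilon>0$
put $s_0=\varepsilon+(1+\kappa)^2\|X_0-Y_0\|_\infty^2$ and
\[
S(t)=s_0\vee\sup_{0\le s\le t}Z(s),\qquad
D(t)=\sup_{-\tau\le s\le t}|X(s)-Y(s)|,\qquad U=S+\frac{Z^2}S .
\]
By {\bf(A1)}, we have $Z(0)\le s_0$ and $D\le\sqrt S+\kappa D$. Hence
\begin{equation}\label{comp}
U(0)\le2s_0,\qquad(1-\kappa)^2D^2\le S\le U .
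\end{equation}
Below, $N$ denotes a continuous local martingale starting at $0$, which
may change from line to line. By It\^o's formula, {\bf(A2)} and
{\bf(A3)},
\[
\dd Z\le\big(\lambda_1^-D^2+2\sqrt{\lambda_3Z}\,|h|\big)\dd t+\dd N,
\qquad\dd\langle Z\rangle\le4\lambda_2ZD^2\,\dd t .
\]
The process $S$ is continuous and nondecreasing, and it increases only
on $\{Z=S\}$. Thus the first term on the right of
\[
\dd U=\Big(1-\frac{Z^2}{S^2}\Big)\dd S+\frac{2Z}S\,\dd Z
+\frac{\dd\langle Z\rangle}S
\]
vanishes. Using $0\le Z\le S$ and \eqref{comp}, we obtain
\[
\dd U\le\big(cU+4\sqrt{\lambda_3U}\,|h|\big)\dd t+\dd N .
\]
Since $4ax-x^2\le4a^2$, it follows that for every $r>0$,
\[
\dd\Big(\frac{\e^{-ct}U}{t+r}\Big)
\le\e^{-ct}\Big(\frac{4\sqrt{\lambda_3U}\,|h|}{t+r}
-\frac U{(t+r)^2}\Big)\dd t+\dd N
\le4\lambda_3|h|^2\dd t+\dd N .
\]
Localize $N$, take expectations and apply Fatou's lemma. This gives
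\[
\E_\Q U(T)\le\e^{cT}(T+r)\Big(\frac{\E_\Q U(0)}r+8\lambda_3H\Big).
\]
By \eqref{comp}, after letting $\varepsilon\to0$,
\[
\E_\Q D(T)^2\le\Big(1+\frac Tr\Big)\beta_0(T)\,
\E_\Q\|X_0-Y_0\|_\infty^2+\Big(1+\frac rT\Big)\alpha_0(T)H .
\]
The infimum over $r>0$ is the square of the asserted bound.
\end{proof}

This completes the proof of Theorem \ref{main}.

\paragraph{Remark 2.1.}
Both corrections to the printed hypotheses are necessary. Take $d=m=1$,
$G=b=0$, $\sigma\equiv a>0$, $\kappa=\lambda_2=0$, $\mu=\delta_0$ and
$F=\exp[X(T)/a-T/2]$. Then $H=T/2$ and the mean of $X(T)$ is shifted by
$aT$, so the inequality requires $\alpha(T)\ge2a^2T$. The printed sign
in {\bf(A2)} would allow every $\lambda_1>0$, and then
$\alpha(T)\le2\lambda_3/\lambda_1$ is too small for large $\lambda_1$.
The printed {\bf(A3)} would allow $\lambda_3=a$, and with $\lambda_1=0$
the value $\alpha(T)=8\e aT$ is too small for $a>4\e$. For coefficients
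that satisfy the hypotheses as printed, Theorem \ref{main} applies with
$(-\lambda_1,\lambda_2,\lambda_3^2)$ in place of
$(\lambda_1,\lambda_2,\lambda_3)$.

The computation in \cite{BWY} leads to $16\lambda_2$ in the exponent of
$\alpha(T)$, whereas the statement there has $4\lambda_2$. Theorem
\ref{main} confirms the stated value.

\paragraph{Remark 2.2.}
For $T=\infty$ we drop the superscript $T$. Under
{\bf(A1)}--{\bf(A3)}, the lemmas also cover the distance
$\rho_{\infty,\lambda}(\bar\xi,\bar\eta)
=\sup_{t\ge0}\e^{-\lambda t}\|\bar\xi_t-\bar\eta_t\|_\infty$ of
\cite[Remark 2.1]{BWY}, for every $\lambda>c/2$. Indeed, take the
coupling of Lemma \ref{coup} with $T=\infty$. Its squared distance is at
most $\sum_{n\ge1}\e^{-2\lambda(n-1)}D(n)^2$. Lemma \ref{est} on each
$[0,n]$ and Minkowski's inequality give \eqref{tci} for
$\rho_{\infty,\lambda}$, with $\alpha_0(T)$ and $\beta_0(T)$ replaced by
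the convergent sums $\sum_{n\ge1}\e^{-2\lambda(n-1)}\alpha_0(n)$ and
$\sum_{n\ge1}\e^{-2\lambda(n-1)}\beta_0(n)$.

\section{The weighted $L^2$ distance}

We now work on $C([0,\infty);\CC)$. For $\lambda\ge0$ set
\begin{gather*}
\rho_2(\xi,\eta)^2=\frac1\tau\int_{-\tau}^0
|\xi(\theta)-\eta(\theta)|^2\dd\theta,\qquad
\tilde\rho_2(\xi,\eta)^2=|\xi(0)-\eta(0)|^2+\rho_2(\xi,\eta)^2,\\
\rho_{2,\lambda}(\bar\xi,\bar\eta)^2
=\int_0^\infty\e^{-\lambda t}\rho_2(\bar\xi_t,\bar\eta_t)^2\dd t .
\end{gather*}
As in \cite{BWY}, the first two hypotheses are replaced by the following
ones. Here $k\in[0,1)$, $k_1\in\R$, $k_2\ge0$, $\Lambda$ is a
probability measure on $[-\tau,0]$, and $\xi,\eta\in\CC$ are arbitrary.
\begin{enumerate}
\item[\bf(B1)] $|G(\xi)-G(\eta)|\le k\rho_2(\xi,\eta)$.
\item[\bf(B2)] $\Gamma(\xi,\eta)\le-k_1|\xi(0)-\eta(0)|^2
+k_2\int_{-\tau}^0|\xi(\theta)-\eta(\theta)|^2\Lambda(\dd\theta)$.
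\end{enumerate}

\begin{thm}\label{l2}
Assume {\bf(B1)}, {\bf(B2)} and {\bf(A3)}. Let $\lambda\ge0$ satisfy
$\gamma:=k_1-k_2+\lambda(1-k)^2>0$, and put
$K=1+k+\tau\{k_1+\lambda(1-k)\}$. For every probability measure $\mu$ on
$\CC$ and every probability density $F$ with respect to $\Pi_\mu$,
\[
W_{2,\rho_{2,\lambda}}(F\Pi_\mu,\Pi_\mu)
\le\sqrt{\frac K\gamma}\;W_{2,\tilde\rho_2}(\mu,\mu_F)
+\frac{2(1+k)}\gamma\sqrt{2\lambda_3\,\Pi_\mu(F\log F)} .
\]
\end{thm}

This contains both cases of \cite[Theorem 3.1]{BWY}, because
$2(1+k)\le1+(1+k)^2$ and
$K/\gamma=\tau+\{\lambda k(1-k)\tau+k_2\tau+1+k\}/\gamma$.

\begin{proof}
We may assume that $H<\infty$ and that $\pi$ is a coupling of $\mu_F$
and $\mu$ with $w^2:=\pi(\tilde\rho_2^{\,2})<\infty$. Take $X,Y,h$ from
Lemma \ref{coup} with $T=\infty$. Let $\Delta=X-Y$, let $M$ be as above,
and put
\begin{gather*}
\zeta=n\wedge\inf\{t\ge0:|\Delta(t)|+|M(t)|\ge n\},\\
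\|g\|_\zeta^2=\E_\Q\int_0^\zeta\e^{-\lambda t}|g(t)|^2\dd t,\qquad
y^2=\|\Delta\|_\zeta^2+\tau w^2<\infty .
\end{gather*}
A change of variables gives $\|\Delta(\cdot+\theta)\|_\zeta^2\le y^2$
for all $\theta\in[-\tau,0]$. Averaging over $\theta$, we get
$\|\rho_2(X_\cdot,Y_\cdot)\|_\zeta\le y$, so $\|M-\Delta\|_\zeta\le ky$
by {\bf(B1)}. Hence $\|M\|_\zeta\le(1+k)y$ and, by convexity,
$\|\Delta\|_\zeta^2\le\|M\|_\zeta^2/(1-k)+ky^2$. The last inequality
means that
\[
\|M\|_\zeta^2\ge(1-k)^2y^2-(1-k)\tau w^2 .
\]
Also $\E_\Q|M(0)|^2\le(1+k)w^2$ and $\|h\|_\zeta^2\le2H$. It\^o's formula
for $\e^{-\lambda t}|M(t)|^2$ on $[0,\zeta]$, with {\bf(B2)} and
{\bf(A3)}, now yields
\begin{align*}
0&\le(1+k)w^2-k_1\|\Delta\|_\zeta^2+k_2y^2-\lambda\|M\|_\zeta^2
+2\sqrt{\lambda_3}\,\|M\|_\zeta\|h\|_\zeta\\
&\le Kw^2-\gamma y^2+2(1+k)\sqrt{2\lambda_3H}\;y .
\end{align*}
Therefore
\[
\|\rho_2(X_\cdot,Y_\cdot)\|_\zeta\le y
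\le\sqrt{K/\gamma}\;w+2(1+k)\sqrt{2\lambda_3H}/\gamma .
\]
Let $n\to\infty$ and take the infimum over $\pi$.
\end{proof}

\end{document}
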